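# Diverse Surrogates Stabilize Undamped Sign Momentum: Convergence Bounds and Their Tightness for Transfer-Based Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many transfer-based attacks accumulate normalized gradients without decay and move the adversarial example (AE) by a constant step along the sign of the sum. On a fixed surrogate this update need not converge, and existing convergence theorems for momentum attacks replace it with a different one. Yet the recent DRAP attack keeps the update, feeds it a new surrogate at every step, and is observed to improve with more steps. We ask whether surrogate diversity alone can make the update converge. It can, down to a floor that we identify. After $K$ surrogates, the average regret is $O(K^{-1/2}+\sqrt{1-\mu}+\eta)$, where $\mu$ is the momentum decay factor and $\eta$ measures how much one surrogate gradient reveals about one pixel. The bound needs no convexity and has no explicit dependence on the dimension. Its constant is inversely proportional to the diversity *within* a surrogate component. For convex objectives the same rate holds for the average excess risk and, up to logarithms, for the AE actually returned. We prove that all three terms are necessary.

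**Index Terms.** Black-box adversarial attack, adversarial transferability, momentum, surrogate diversity.

## I. Introduction

A transfer-based attacker optimizes an AE on surrogate models and submits it to an unseen target. The standard optimizer is the sign momentum of MI-FGSM [2], usually with $\mu=1$. Its success rate can fall when it runs longer [1], [3], an effect called *gradient overaccumulation*. Recent theory attributes the instability to the sign and the non-decaying step, and obtains convergence by changing the update [3], [4].

Zheng et al. [1] report an exception. Their DRAP attack uses the same update, with $\mu=1$ and, on ImageNet, a step equal to half the perturbation budget. It draws a fresh surrogate at each iteration, and its success rate keeps rising over 200 iterations. Their theory bounds the target risk of a given AE, and diversity enters only through the surrogate-target discrepancy. It does not describe the iterates. *Can diversity alone make undamped, constant-step sign momentum converge, and if so, which kind of diversity?*

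With fresh surrogates, each pixel's momentum resembles a random walk, and a random walk changes sign ever more rarely. This suggests that the AE should settle. The difficulty is feedback. A pixel affects the next gradient, hence all other pixels, which can then push its momentum back to zero. We control this feedback by the information that the gradients carry about the pixel.

**Contributions.**

- We bound the regret of DRAP's unmodified update, including normalization, projection, reverse perturbations and cycling over components (cf. Theorem 1). For convex objectives we bound the risk of the last iterate (cf. Theorem 2). We know of no earlier such guarantee for this update.
- We give a convex loss on which the attack periodically returns the clean image. Randomizing the surrogate makes the same update approximately minimize the same loss (cf. Theorem 3).
- We prove matching lower bounds in $K$, $\mu$ and $\eta$, and in the diversity factor of the $K^{-1/2}$ term (cf. Theorem 4).

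## II. Related Work

**Convergence of sign-based attacks.** Sign descent can fail on convex problems [5]. Added noise can remove its bias when the step size is small [6]. The closest results for attacks are [3], [4]. Tao et al. [3] prove an $O(K^{-1/2})$ rate for the averaged iterate on a fixed convex problem. They replace the sign with adaptive coordinate-wise steps, decay the step as $t^{-1/2}$, and let the momentum vanish geometrically. We make none of these changes, and instead place conditions on the surrogates.

**Ensemble attacks.** Visiting one surrogate per step goes back to [7]. The bounds of [1], [8] compare empirical and population risks without analyzing the optimizer.

**Perturbed leaders.** With $\mu=1$ and a step that crosses the whole ball, sign momentum is follow-the-leader. Devroye, Lugosi and Neu [9] showed that adding independent random walks gives few switches and small regret. That mechanism is our starting point. Their losses are fixed in advance, whereas ours react to the iterate and are themselves the source of the noise. Without normalization, this special case is also BinaryConnect [10], analyzed with a quantization error floor in [11] and as dual averaging in [12].

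**Adaptive data analysis.** Our leakage condition has the form of concentrated differential privacy [13]. The idea of controlling feedback through privacy or information comes from [14], [15].

## III. Preliminaries

### A. The Attack Update

We identify an AE with its perturbation $x\in\mathcal X=[-\gamma,\gamma]^d$ and write $\ell_w(x)$ for its adversarial loss on model $w$. DRAP cycles through surrogate components $P_{\mathcal S_1},\dots,P_{\mathcal S_I}$. At step $t$ it draws an independent model $w_t$ from the current component. It computes a reverse perturbation $\epsilon_t$ by sign ascent on $\ell_{w_t}(x_{t-1}+\cdot)$, started at zero and with total step length $\rho$. With $g_t=\nabla\ell_{w_t}(x_{t-1}+\epsilon_t)$ and $u_t=-g_t/\|g_t\|_1$, it sets

$$m_t=\mu m_{t-1}+u_t,\qquad x_t=\Pi_{\mathcal X}\big[x_{t-1}+\beta\operatorname{sign}(m_t)\big].\tag{1}$$

Here $x_0=m_0=0$, $\operatorname{sign}(0)=0$, $\mu\in[0,1]$ and $\beta\in(0,2\gamma]$. Let $B=\lceil2\gamma/\beta\rceil$. The ImageNet experiments of [1] have $B=4$ by default.

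We use only that, given the past, $u_t$ has a law $P_t(\cdot\mid x_{t-1})$. Late starts and other normalizations are therefore covered. Below, $C$ and $\lesssim$ refer to absolute constants.

### B. Probabilistic Tools

The Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$. For $\alpha>1$ it dominates $\mathrm{KL}(P\|Q)$. We use the Donsker–Varadhan inequality

$$\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z\tag{2}$$

and Esseen's inequality [17]: for every real random variable $Z$ and $b>0$,

$$\sup_y\Pr(y\le Z\le y+b)\le Cb\int_{|\xi|\le1/b}|\mathbb Ee^{\mathrm i\xi Z}|\,d\xi.\tag{3}$$

## IV. A Convergence Guarantee from Surrogate Diversity

We first define the relevant properties of the surrogates, then bound the regret, and finally bound the risk. Proofs are in the Appendix.

### A. Formalizing Diversity and Leakage

For each pixel $i$, fix a patch $N_i\ni i$. Let $x^{(i)}$ be $x$ with the coordinates in $N_i$ set to zero. Our examples use $N_i=\{i\}$. Larger patches allow for spatially correlated gradients.

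**Definition 1 (Scale, diversity and leakage).** The surrogates have *scales* $b_i$, *diversities* $\sigma_i>0$ and *leakage* $\eta\in(0,1]$ if the following hold for all $t$, $i$ and $x\in\mathcal X$.

1. If $u\sim P_t(\cdot\mid x)$, then $\mathbb E|u_i|^3\le b_i^3$.
2. If $u\sim P_t(\cdot\mid x^{(i)})$, and $u'$ is a conditionally independent copy given the coordinates of $u$ outside $N_i$, then
$$\mathbb E\big[(u_i-u_i')^2\,\mathbf 1\{|u_i-u_i'|\le2b_i\}\big]\ge\sigma_i^2.$$
3. $D_\alpha\big(P_t(\cdot\mid x)\,\|\,P_t(\cdot\mid x^{(i)})\big)\le\alpha\eta^2$ for all $\alpha>1$.

We set

$$V=\sum_{i=1}^d\frac{b_i^2}{\sigma_i},\qquad\delta_t=\frac1{\sqrt t}+\sqrt{1-\mu}+\eta,$$

and define $\tilde\delta_t$ likewise, with $\eta\sqrt{\log(e/\eta)}$ in place of $\eta$.

Condition 2 says that models from one component disagree at pixel $i$ in a way that the gradient outside the patch does not predict. Condition 3 says that one gradient barely reveals whether the patch was perturbed. It still permits strong dependence on the perturbation as a whole. If all $b_i$ and $\sigma_i$ are of order $1/d$, then $V=O(1)$.

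### B. A Regret Bound without Convexity

Define
$$\mathrm{Reg}_K=\max_{z\in\mathcal X}\sum_{t=1}^K\langle u_t,z-x_{t-1}\rangle.$$
Each iterate is scored here against a surrogate that it has not yet seen.

**Theorem 1 (Regret and stability).** *Under Definition 1, the update (1) satisfies*

$$\frac1K\,\mathbb E\,\mathrm{Reg}_K\le C\gamma BV\delta_K,\qquad\Pr(x_{t,i}\ne x_{t-1,i})\le CB\,\frac{b_i}{\sigma_i}\,\tilde\delta_t.$$

The second inequality shows how a constant step can succeed. The step does not shrink, but for $\mu=1$ the bound on the probability that a pixel moves falls as $t^{-1/2}$ until it reaches the leakage floor.

**Remark 1 (The two kinds of diversity).** In the variance decomposition of [1], between-distribution and within-distribution diversity simply add. Here their roles differ. Disagreement between components contributes to the numerator $b_i^2$, while $\sigma_i^2$ is at most twice the variance within any one component.

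For example, let $\mu=1$ and cycle through four deterministic linear surrogates with directions $v,-v,-v,v$, where $v=\mathbf 1/d$. There is no leakage, and the components disagree at every pixel. At the third step of each cycle, every pixel has momentum $-1/d$ and moves by $-\beta$. Identity (5) below gives $\mathrm{Reg}_K\ge\beta K/4$ whenever $4\mid K$. So between-distribution diversity cannot replace Condition 2.

### C. Guarantees on the Surrogate Risk

**Theorem 2 (Average and last iterate).** *Assume Definition 1 and let $K=nI$. Suppose there are convex functions $F_1,\dots,F_I$ on $\mathcal X$ such that, whenever step $t$ uses component $j$, the vector $-\int u\,P_t(du\mid x)$ is a subgradient of $F_j$ at every $x$. Then $F=\frac1I\sum_jF_j$ satisfies*

$$\frac1n\sum_{k=1}^n\mathbb EF(x_{kI})-\min_{\mathcal X}F\le C\gamma BIV\delta_K,$$

$$\mathbb EF(x_K)-\min_{\mathcal X}F\le C\gamma B^2IV\,\tilde\delta_K\log(eK).\tag{4}$$

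To identify $F$, let $\ell_w^\rho(x)=\max_{\|\epsilon\|_\infty\le\rho}\ell_w(x+\epsilon)$. DRAP's population objective is $R^\rho=\mathbb E_{w\sim P_{\mathcal S}}\ell_w^\rho$, where $P_{\mathcal S}$ is the uniform mixture of the components. If $\ell_w$ is convex and the inner maximization is exact, then $g_t$ is a subgradient of $\ell^\rho_{w_t}$ at $x_{t-1}$. Theorem 2 therefore applies with $F=R^\rho$ when gradients have unit $L_1$ norm or normalization is omitted.

Call a loss *polyhedral* if it is a maximum of finitely many affine functions whose slopes have unit $L_1$ norm. An example is the normalized targeted margin loss of a linear classifier. Where one piece is strictly largest, sign ascent raises that piece at least as fast as any other. DRAP's inner loop is then exact, adds $\rho$ to the loss, and leaves the gradient unchanged.

**Remark 2 (Varying gradient norms).** Normalization reweights the models. For nonnegative convex losses with exact inner maximization and $M_-\le\|g_t\|_1\le M_+$, we have
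$$\langle u_t,z-x_{t-1}\rangle\ge\ell^\rho_{w_t}(x_{t-1})/M_+-\ell^\rho_{w_t}(z)/M_-.$$
For $I=1$, Theorem 1 then gives
$$\frac1K\sum_{t=1}^K\mathbb ER^\rho(x_{t-1})\le\frac{M_+}{M_-}\min_{\mathcal X}R^\rho+C\gamma M_+BV\delta_K.$$

**Remark 3 (Target risk).** For losses in $[0,1]$, Corollary 1 of [1] bounds the target risk of an AE with surrogate risk at most $r$ by $r+\mathrm D_{\mathrm{TV}}^{\hat{\mathcal X}_r}(P_{\mathcal T}\|P_{\mathcal S})$. The last term is the largest absolute difference between the two risks over such AEs. When $F=R^\rho$, Theorem 2 supplies the premise. If $\varepsilon$ is the right side of (4), Markov's inequality shows that $x_K$ qualifies with probability at least $1-p$ for $r=\min R^\rho+\varepsilon/p$.

## V. From the Bound to an Attack

### A. Constructing Suitable Surrogates

Two simple randomizations control the quantities in Definition 1. The symbol $\circ$ denotes the coordinate-wise product.

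**Proposition 1 (Sign masks and first-layer noise).** *Let*
$$\ell_w(x)=f\big(W(\omega\circ x)+\tau\zeta\big),$$
*where $f$ is an arbitrary network followed by a loss and the columns of $W$ have Euclidean norm at most $L$. Let $\zeta$ be standard Gaussian, and let the $\omega_i$ be independent signs with $\Pr(\omega_i=-1)=q\le1/2$. Assume that $(f,W)$, $\omega$ and $\zeta$ are independent and that $g_t\ne0$ almost surely. For any number of inner steps, Conditions 2 and 3 hold with*

$$\sigma_i^2=8q(1-q)\inf_{x:\,x_i=0}\mathbb E\big[u_i^2\,\mathbf 1\{|u_i|\le b_i\}\big],\qquad\eta=\frac{\gamma L}{\sqrt2\,\tau}.$$

The leakage bound is independent of the depth and smoothness of $f$. A dense layer of width $h$ with entries of order $d^{-1/2}$ has $L=O(\sqrt{h/d})$. For a convolutional layer, $L$ does not shrink with $d$.

### B. The Same Loss with and without Diversity

**Theorem 3 (Cycling and its removal).** *Let $\mu=1$ and $\ell(x)=\max_{c\le h}(\langle a_c,x\rangle+\theta_c)$, where $h\ge2$, $\|a_c\|_1=1$ and $\frac1{2d}\le|a_{c,i}|\le\frac2d$.*

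*(i) Let $\beta\le\gamma/2$ and take $\ell(x)=|\frac1d\sum_ix_i-\theta|$, where $\theta\in(0,\gamma/4]$ is not a multiple of $\beta$. If $\ell$ is the surrogate at every step, then in every dimension the attack is periodic and returns to the clean image every $4\lceil\theta/\beta\rceil$ steps. Its average loss over a period is at least $\theta/2$, although $\min\ell=0$.*

*(ii) For any $\ell$ in this class, use instead the fresh surrogates*
$$\ell_w(x)=\max_{c\le h}\big(\langle a_c,\omega\circ x\rangle+\theta_c+\tau\zeta_c\big),$$
*with $\omega,\zeta$ as in Proposition 1, $q\in(0,1/2]$ and $\tau=\gamma h^{1/4}/\sqrt d$. Then the original loss satisfies*

$$\mathbb E\ell(x_K)-\min_{\mathcal X}\ell\le4\gamma q+\frac{C\gamma B^2}{\sqrt q}\left(\frac1{\sqrt K}+h^{1/4}\sqrt{\frac{\log(dh)}d}\right)\log(eK).$$

In (i), the loss falls below $\beta$ and then climbs back to its initial value. A smaller step only lengthens the cycle. In (ii), take $K\ge8$ and $q=K^{-1/3}$. For $d\ge K\sqrt h$, the error is then $O(\gamma B^2K^{-1/3})$ up to logarithms.

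## VI. Tightness of the Bound

We next examine whether any term of $\delta_K$ can be removed.

**Theorem 4 (Lower bound).** *Fix $\beta,\mu,K$, $\eta\in(0,1]$ and $V_0\ge2$. There are a dimension and a single distribution of polyhedral losses, satisfying Definition 1 with leakage $\eta$ and $V\le V_0$, on which DRAP with any $\rho\ge0$ has*

$$\frac1K\sum_{t=1}^K\mathbb ER^\rho(x_t)-\min_{\mathcal X}R^\rho\ge c_B\,\gamma\left(\min\Big\{1,\frac{V_0}{\sqrt K}\Big\}+\sqrt{1-\mu}+\eta\right),$$

*where $c_B>0$ depends only on $B$.*

For $I=1$ and fixed $B$ and $V_0$, the worst-case average excess risk of this update is therefore

$$\Theta\big(\gamma\,(K^{-1/2}+\sqrt{1-\mu}+\eta)\big).$$

This has three worst-case consequences.

- At least order $V^2$ surrogates are needed, so weak within-distribution diversity is costly.
- Every $\mu<1$ creates a floor of its own. This is consistent with the ablation in [1], where $\mu=1$ performs best.
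- Beyond about $\eta^{-2}$ surrogates, the order of the error stops improving.

## VII. Conclusion

Within-distribution diversity can stabilize sign momentum without a decaying step. Pixel leakage determines the remaining worst-case error.

The regret bound does not require convexity, but the risk bounds do. We have not shown that the dependence on $B$ and $I$, or the last-iterate logarithms, are optimal. We have also not verified Definition 1 for the SGD checkpoints used in [1]. Our results thus prove a mechanism consistent with that paper's observations, and do not establish that it is their only cause.

## References

[1] M. Zheng, K. Wu, Y. Fan, R. Huang, and B. Wu, "Seeking flat minima over diverse surrogates for improved adversarial transferability: A theoretical framework and algorithmic instantiation," arXiv:2504.16474, 2025.

[2] Y. Dong et al., "Boosting adversarial attacks with momentum," *CVPR*, 2018.

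[3] W. Tao, Y. Dai, J. Huang, and Q. Tao, "The power of decaying steps: Enhancing attack stability and transferability for sign-based optimizers," arXiv:2602.19096, 2026.

[4] "Optimizing the adversarial perturbation with a momentum-based adaptive matrix," arXiv:2512.14188, 2025.

[5] S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," *ICML*, 2019.

[6] X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong, "Distributed training with heterogeneous data: Bridging median- and mean-based algorithms," *NeurIPS*, 2020.

[7] Y. Li et al., "Learning transferable adversarial examples via ghost networks," *AAAI*, 2020.

[8] W. Yao, Z. Zhang, H. Tang, and Y. Liu, "Understanding model ensemble in transferable adversarial attack," *ICML*, 2025.

[9] L. Devroye, G. Lugosi, and G. Neu, "Prediction by random-walk perturbation," *COLT*, 2013.

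[10] M. Courbariaux, Y. Bengio, and J.-P. David, "BinaryConnect: Training deep neural networks with binary weights during propagations," *NeurIPS*, 2015.

[11] H. Li et al., "Training quantized nets: A deeper understanding," *NeurIPS*, 2017.

[12] T. Dockhorn et al., "Demystifying and generalizing BinaryConnect," *NeurIPS*, 2021.

[13] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[14] C. Dwork et al., "Preserving statistical validity in adaptive data analysis," *STOC*, 2015.

[15] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *AISTATS*, 2016.

[16] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.

[17] C. G. Esseen, "On the concentration function of a sum of independent random variables," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 9, 1968.

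[18] R. Z. Khas'minskii, "On positive solutions of the equation $\mathfrak Au+Vu=0$," *Theory Probab. Appl.*, vol. 4, 1959.

## Appendix: Proofs

By rescaling, take $\gamma=1$. Since $\sigma_i^2\le2b_i^2$, we have $\sum_ib_i\le\sqrt2V$.

In parts A–C we assume $\mu\ge1-\frac1{2B}$, so that $\mu^B\ge1/2$. Otherwise $B\delta_t\ge1/\sqrt2$. Theorems 1 and 2 then follow from $b_i/\sigma_i\ge1/\sqrt2$ and the trivial bounds $\mathbb E\,\mathrm{Reg}_K\le2K\sum_ib_i$ and $F-\min F\le2\sum_ib_i$.

### A. Technical Lemmas

Fix a pixel $i$ and omit its subscript. Set $m_t=u_t=0$ for $t\le0$, and let $\mathcal H_t$ be the history of all pixels through time $t$. Put

$$a=Bb,\qquad\lambda=\frac a\sigma\ge\frac B{\sqrt2},\qquad\psi(m)=\frac1{1+m^2/a^2}.$$

Let $A_t$ be the event that $m_{t-B},\dots,m_t$ are neither all positive nor all negative. Define $c_t=(|m_t|/B+b)\mathbf 1_{A_t}$.

**Lemma 1 (Regret arises near zero momentum).** *We have $b|x_t-x_{t-1}|\le4c_t$ and $\mathbb Ec_t\le10b\,\mathbb E\psi(m_{t-B})$. Moreover, let $0\le s<k$ and $z\in[-1,1]$, with either $s=0$ or $z=x_s$. Then*

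$$\sum_{t=s+1}^ku_t(z-x_{t-1})\le2Bc_k+5\sum_{t=s+1}^kc_t.$$

*Proof.* Since $B\beta\ge2$, outside $A_t$ we have $x_{t-1}=x_t=\operatorname{sign}(m_t)$. Also $\beta\le4/B$. Hence $b|x_t-x_{t-1}|$ and $m_t(x_t-x_{t-1})$ are both at most $4c_t$. Furthermore,
$$\phi_t:=m_t(z-x_t)\le|m_t|-m_tx_t\le2Bc_t.$$
Summation by parts gives

$$\sum_{t=s+1}^ku_t(z-x_{t-1})=\phi_k-\phi_s+\sum_{t=s+1}^km_t(x_t-x_{t-1})+(1-\mu)\sum_{t=s}^{k-1}\phi_t.\tag{5}$$

The last claim follows because $\phi_s=0$ and $(1-\mu)\phi_t\le c_t$.

Let $U=\sum_{r=t-B+1}^t|u_r|$ and suppose $A_t$ occurs. If $m_t>0$, some earlier momentum in the window is nonpositive, so $m_t\le U$. If $m_{t-B}>0$, some later one is nonpositive, so $\mu^Bm_{t-B}\le U$. The negative cases are symmetric. Thus
$$Bc_t\le(U+a)\,\mathbf 1\{|m_{t-B}|\le2U\}.$$

Condition on $\mathcal H_{t-B}$ and write $m=m_{t-B}$. Minkowski's inequality gives $\mathbb EU^3\le a^3$. If $|m|\le2a$, the right side above has mean at most $2a\le10a\psi(m)$. If $|m|>2a$, its mean is at most
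$$2\,\mathbb E\big[U\mathbf 1\{U\ge|m|/2\}\big]\le8a^3/m^2\le10a\psi(m).\qquad\blacksquare$$

To remove the feedback, we use a comparison in the spirit of the cavity method of statistical physics. Let $Q$ be the process that follows (1) but draws each direction from $P_t(\cdot\mid x_{t-1}^{(i)})$. Write $P$ for the true process.

**Lemma 2 (Spreading without feedback).** *From any state at time $s$ and for any $n\ge1$,*
$$\mathbb E_Q\psi(m_{s+n})\lesssim\lambda\big(n^{-1/2}+\sqrt{1-\mu}\big).$$

*Proof.* The update (1) acts coordinate-wise. Under $Q$, the directions outside $N_i$ therefore form an autonomous process, which we generate first. Given that process, the directions $u_t$ at pixel $i$ are independent. The conditional characteristic function $\chi_t$ of $u_t$ depends only on the outside process through time $t$.

We have $1-\cos y\ge y^2/3$ for $|y|\le2$. For $|\xi|\le1/b$, and given the outside process through time $t-1$, Condition 2 yields
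$$\mathbb E|\chi_t(\xi)|^2=\mathbb E\cos\big(\xi(u_t-u_t')\big)\le1-\xi^2\sigma^2/3.$$
So the conditional mean of $|\chi_t(\xi)|$ is at most $e^{-\xi^2\sigma^2/6}$. Successive conditioning gives

$$|\mathbb E_Qe^{\mathrm i\xi m_{s+n}}|\le\mathbb E_Q\prod_{j=0}^{n-1}|\chi_{s+n-j}(\mu^j\xi)|\le e^{-\xi^2\sigma^2v_n/6},\qquad v_n=\sum_{j=0}^{n-1}\mu^{2j}.$$

By (3), every interval of length $b$ has probability $\lesssim b/(\sigma\sqrt{v_n})$. The suprema of $\psi$ over a partition of $\mathbb R$ into such intervals sum to $O(B)$. Hence $\mathbb E_Q\psi(m_{s+n})\lesssim\lambda/\sqrt{v_n}$. Finally,
$$1/v_n=1-\mu^2+\mu^{2n}/v_n\le2(1-\mu)+1/n.\qquad\blacksquare$$

**Lemma 3 (Restoring feedback).** *Under the true process,*
$$\sum_{t=1}^K\mathbb E\psi(m_t)\lesssim\lambda K\delta_K,\qquad\mathbb E\psi(m_t)\lesssim\lambda\tilde\delta_t.$$

*Proof.* Let $n=\lfloor\min\{K,\eta^{-2},(1-\mu)^{-1}\}\rfloor\ge1$. Consider a window of at most $n$ steps, condition on the history before it, and let $Z$ be the sum of $\psi(m_t)$ over the window.

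By Lemma 2, there is $\Lambda=C\lambda\sqrt n$ such that, for every $t$ in the window,
$$\mathbb E_Q\Big[\sum_{t'\ge t}\psi(m_{t'})\,\Big|\,\mathcal H_t\Big]\le\Lambda,$$
where the sum stays within the window. Following Khas'minskii [18], order the times in the expansion of $Z^k$ and condition successively:
$$\mathbb E_QZ^k\le k!\sum_{t_1\le\dots\le t_k}\mathbb E_Q\prod_{j=1}^k\psi(m_{t_j})\le k!\,\Lambda^k.$$
Thus $\mathbb E_Qe^{Z/(2\Lambda)}\le2$.

Condition 3 and the chain rule give $\mathrm{KL}(P\|Q)\le n\eta^2\le1$ on the window. By (2), $\mathbb E_PZ\le2\Lambda(1+\log2)$. At most $2K/n$ windows cover $1,\dots,K$, which proves the first bound.

For the second, take
$$\alpha=\log(e^2/\eta),\qquad n=\big\lceil\min\{t,(\alpha\eta^2)^{-1},(1-\mu)^{-1}\}\big\rceil,$$
and condition on $\mathcal H_{t-n}$. Condition 3 and successive conditioning give $\mathbb E_Q(dP/dQ)^\alpha\le e^{\alpha(\alpha-1)n\eta^2}$. Since $\psi\le1$ and $n\le2/(1-\mu)$, Hölder's inequality and Lemma 2 yield

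$$\mathbb E_P\psi(m_t)\le e^{(\alpha-1)n\eta^2}\big(\mathbb E_Q\psi(m_t)\big)^{1-1/\alpha}\lesssim e^{\alpha n\eta^2}\,n^{1/(2\alpha)}\,\lambda n^{-1/2}.$$

Here $\alpha n\eta^2\le3$. Also $n\le2/\eta^2$, so $n^{1/(2\alpha)}\le e$. Finally $n^{-1/2}\lesssim\tilde\delta_t$. $\blacksquare$

### B. Proof of Theorem 1

Combine Lemmas 1 and 3. For $t\le2B$, use instead $\psi\le1$ and $\lambda\ge B/\sqrt2$. Each pixel then satisfies
$$\sum_{t=1}^K\mathbb Ec_t\lesssim b\lambda K\delta_K,\qquad\mathbb Ec_t\lesssim b\lambda\tilde\delta_t.$$
The stability bound follows from $\Pr(x_t\ne x_{t-1})\le\Pr(A_t)\le\mathbb Ec_t/b$.

Restore the pixel subscripts and put $\Gamma_t=\sum_ic_{t,i}$. Since $b\lambda=Bb^2/\sigma$,

$$\sum_{t=1}^K\mathbb E\Gamma_t\lesssim BVK\delta_K,\qquad\mathbb E\Gamma_t\lesssim BV\tilde\delta_t.\tag{6}$$

Lemma 1 gives $\mathrm{Reg}_K\le2B\Gamma_K+5\sum_{t\le K}\Gamma_t$ and $\mathbb E\Gamma_K\le10\sum_ib_i\lesssim V$. Since $K\delta_K\ge1$, the regret bound follows. $\blacksquare$

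### C. Proof of Theorem 2

Let $J_k=\{(k-1)I+1,\dots,kI\}$, and put
$$e_k=\sum_{t\in J_k}\mathbb E\Gamma_t,\qquad\Delta_k=\mathbb EF(x_{kI})-\min F.$$

At every point, $F_j$ has a subgradient with $i$th coordinate at most $b_i$ in absolute value. For $t\in J_k$, Lemma 1 therefore gives
$$F_j(x_{kI})-F_j(x_{t-1})\le4\sum_{t'\in J_k}\Gamma_{t'}.$$
Each component occurs once in $J_k$. So for any $z$ determined before $J_k$, the subgradient inequality yields

$$\mathbb E[F(x_{kI})-F(z)]\le\frac1I\sum_{t\in J_k}\mathbb E\langle u_t,z-x_{t-1}\rangle+4e_k.\tag{7}$$

Take $z$ to be a minimizer, sum over $k$, and divide by $n=K/I$. Theorem 1 and (6) give the first claim.

For the last iterate we use the suffix argument of [16]. Let $S_j$ be the mean of the last $j$ values of $\Delta_k$, and $E_j$ the sum of the last $j$ values of $e_k$. Sum (7) and apply Lemma 1, first with $z$ a minimizer and then with $z=x_{(n-j)I}$. This gives
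$$nS_n\le11BE_n,\qquad j(S_j-\Delta_{n-j})\le11BE_j\quad(1\le j<n).$$
Since $(j+1)S_{j+1}=jS_j+\Delta_{n-j}$, we obtain $S_j\le S_{j+1}+11BE_j/(j(j+1))$. Consequently,

$$\Delta_n=S_1\le11B\sum_{k=1}^n\frac{e_k}{n-k+1}.$$

By (6), $e_k\lesssim BIV\tilde\delta_{kI}$. Now (4) follows from
$$\sum_{k=1}^n\frac1{n-k+1}\le\log(en),\qquad\sum_{k=1}^n\frac{k^{-1/2}}{n-k+1}\lesssim\frac{\log(en)}{\sqrt n}.\qquad\blacksquare$$

### D. Proof of Proposition 1

Substitute $\epsilon'=\omega\circ\epsilon$ in the inner loop. This shows that
$$u=\omega\circ G\big(W(\omega\circ x)+\tau\zeta\big)$$
for a map $G$ that depends only on $(f,W)$.

Given $(f,W,\omega)$, replacing $x$ by $x^{(i)}$ shifts the Gaussian argument by a vector of norm at most $L$. The Rényi divergence of this shift is at most $\alpha L^2/(2\tau^2)$. The law of $(f,W,\omega)$ is the same in both cases, so data processing gives Condition 3.

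If $x_i=0$, then $\omega_i$ is independent of the pair consisting of $u_{-i}$ and the value of $G$. Given $u_{-i}$, the magnitude $|u_i|=1-\|u_{-i}\|_1$ is known. If it is nonzero, each sign has conditional probability at least $q$. Two conditional copies thus differ by $2|u_i|$ with probability at least $2q(1-q)$. This gives Condition 2. $\blacksquare$

### E. Proof of Theorem 3

The losses are polyhedral, so the reverse perturbation does not change the directions.

(i) All pixels have the same value $y_t$ and the same momentum $M_t/d$. Let $n=\lceil\theta/\beta\rceil$, so that $(2n-1)\beta<2\theta+\beta\le1$. By induction, $M_t=t$ for $t\le n$ and $M_t=2n-t$ for $n\le t\le2n$. Likewise $y_t=t\beta$ for $t<2n$, and $y_{2n}=(2n-1)\beta$.

The reflection $(y,M)\mapsto((2n-1)\beta-y,-M)$ exchanges the visited points below and above $\theta$. It maps the initial state to the state at time $2n$, and the projection is inactive. The next $2n$ steps therefore mirror the first and end at $(0,0)$.

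Each of $0,\beta,\dots,(2n-1)\beta$ occurs twice per period. Their mean distance from any point is at least $n\beta/2\ge\theta/2$.

(ii) Apply Proposition 1 with $L=2\sqrt h/d$ and $b_i=2/d$. It gives $\sigma_i^2\ge q/d^2$, hence
$$V\le4/\sqrt q,\qquad\eta=\sqrt2\,h^{1/4}/\sqrt d.$$
If $\eta>1$, the claim is trivial because $\ell$ varies by at most $2$ on $\mathcal X$.

Each centered affine piece of $\ell_w(x)$ is sub-Gaussian with variance proxy at most $4/d+\tau^2$. Jensen's inequality and the sub-Gaussian maximal inequality give
$$0\le\mathbb E\ell_w(x)-\ell\big((1-2q)x\big)\lesssim h^{1/4}\sqrt{(\log h)/d}.$$
Also $|\ell((1-2q)x)-\ell(x)|\le2q$. Apply (4) to $F=\mathbb E\ell_w+\rho$ with $I=1$, and use these comparisons at $x_K$ and at a minimizer of $\ell$. $\blacksquare$

### F. Proof of Theorem 4

We give one instance for each term and choose the one whose term is largest. All losses are polyhedral with an almost surely unique active piece, so we may take $\rho=0$. Write $R=\mathbb E\ell_w$ and $\bar x=d^{-1}\sum_{i\le d}x_i$.

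**The term $V_0/\sqrt K$.** Every pixel takes values in
$$\mathcal A=(\{-1,0,1\}+\beta\mathbb Z)\cap[-1,1],$$
which has at most $6B$ points. Choose $\theta\in[-1/2,1/2]$ at distance at least $D=1/(14B)$ from $\mathcal A$. In dimension $d+1$, let

$$\ell_w(x)=\kappa\Big|\frac1d\sum_{i\le d}\omega_ix_i-\theta-\frac\zeta{\sqrt d}\Big|+(1-\kappa)\,\omega_{d+1}x_{d+1}.$$

Here $\zeta$ is standard Gaussian, $\omega_{d+1}$ is a fair sign, and the other signs are negative with probability $q=D/(8K)$. All are independent.

The proof of Proposition 1 gives leakage at most $(2d)^{-1/2}$ and
$$V\le1+\frac\kappa{\sqrt{4q}}=1+\kappa\sqrt{28BK}.$$
Take $\kappa=\frac12\min\{1,V_0/\sqrt{28BK}\}$ and $d\ge\max\{\eta^{-2},64/D^2\}$. Then $V\le V_0$ and the leakage is at most $\eta$.

Among the first $d$ pixels, those whose masks are positive at all $K$ steps receive identical directions. They therefore share a value in $\mathcal A$ at each step. The expected fraction of remaining pixels is at most $qK$. By Jensen's inequality,
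$$\mathbb ER(x_t)\ge\kappa\,\mathbb E|(1-2q)\bar x_t-\theta|\ge\kappa(D-2qK-2q)\ge\kappa D/2.$$
The constant vector with entries $\theta/(1-2q)$ is feasible and has risk at most $2\kappa/\sqrt d\le\kappa D/4$. The excess risk is thus at least $\kappa D/4$ at every step.

**The term $\sqrt{1-\mu}$.** Assume $\mu<1$. Let $\ell_w(x)=-\langle\omega,x\rangle/d$, with independent signs of mean $\theta=c\sqrt{1-\mu}$, where $c\le1/2$ is a small absolute constant. There is no leakage. We may take $b_i=\sigma_i=1/d$, so $V=1$.

Write $d\,m_{t,i}=\theta\sum_{j<t}\mu^j+Z$. With $v_t$ as in Lemma 2, the variable $Z$ is centered and satisfies
$$\tfrac34v_t\le\mathbb EZ^2\le v_t,\qquad\mathbb EZ^4\lesssim v_t^2.$$
Hölder's inequality gives $\mathbb E\max(-Z,0)=\mathbb E|Z|/2\gtrsim\sqrt{v_t}$. The Paley–Zygmund inequality then gives $\Pr(Z\le-c_0\sqrt{v_t})\ge c_0$ for an absolute $c_0>0$. Moreover,
$$\frac{(\sum_{j<t}\mu^j)^2}{v_t}=\frac{(1+\mu)(1-\mu^t)}{(1-\mu)(1+\mu^t)}\le\frac2{1-\mu}.$$

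For $c<c_0/\sqrt2$ we therefore have $\Pr(m_{t,i}<0)\ge c_0$. On this event $x_{t,i}\le1-\beta$. So the excess risk $\theta(1-\mathbb E\bar x_t)$ is at least $c_0\beta\theta$.

**The term $\eta$.** Let $\ell_w(x)=\|x-w\|_1/d$, with independent $w_i$ uniform on $[-2/\eta,2/\eta]$. Then
$$R(x)-\min R=\frac\eta{4d}\|x\|_2^2.$$
The variables $d\,u_i$ are independent signs, positive with probability $1/2-\eta x_i/4$. Again we may take $V=1$.

The likelihood ratio in Condition 3 is $1\pm\eta x_i/2$, which lies in $[e^{-\eta},e^\eta]$. Any ratio in this range gives $D_\alpha\le\alpha\eta^2/2$ for all $\alpha>1$ [13]. So Condition 3 holds.

Since $u_{t,i}\ne0$, a pixel's momentum cannot vanish at two consecutive steps. Whenever $m_{t,i}\ne0$, at least one of $|x_{t-1,i}|$ and $|x_{t,i}|$ is at least $\min(\beta,1)/2$. Hence every three consecutive iterates contain such a value. Together with $|x_{1,i}|=\min(\beta,1)$ and $\beta\ge2/B$, this makes the average excess risk $\gtrsim\eta/B^2$. $\blacksquare$
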